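# Can Well-Chosen Sizes Beat the Exponential Barrier? Sharp Best-Case Lower Bounds for Resolving Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Koehler, Moitra, Mossel and Ramnarayan showed that some populations with $k$ subpopulations cannot be learned from fewer than exponentially many pairwise coalescence times. We determine how hard the *easiest* populations are, for one unending epoch without migration and exact independent samples. Suppose that lineages choose subpopulations in proportion to their sizes. Then every arrangement of $k$ distinct sizes needs $\exp(\pi\sqrt{6k}-O(\ln k))$ samples to exclude that two sizes coincide, and an explicit arrangement attains this bound. So the largest number of sizes that $N$ samples can resolve is $(1+o(1))\ln^2N/(6\pi^2)$. If instead the weights are arbitrary and the sizes lie within a factor $R$, the answer is $(1+o(1))\ln N\ln R/(2\pi^2)$, as $N,R\to\infty$ with $\ln\ln R=o(\ln N)$. We also give a product formula that bounds from below the sample complexity of each individual mixture of exponentials. It is tight up to polynomial and logarithmic factors when the slowest component carries an inverse-polynomial share of the density at time zero. Our upper bounds are information-theoretic.

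## 1 Introduction

### 1.1 Background: worst-case limits on population structure

The coalescence time of two lineages in a subdivided population is a mixture of exponentials, with one rate for each subpopulation size. Kim, Koehler, Moitra, Mossel and Ramnarayan [13] constructed pairs of $k$-component mixtures that take exponentially many samples to tell apart. They embedded these pairs in two-epoch histories, using extra subpopulations that shrink to size zero.

A worst-case bound leaves room for hope, as they point out: real populations might avoid the hard examples. They suggest that equally spaced rates should be the easiest case, and give numerical evidence for $k\le5$ that this case is also hard.

### 1.2 Our setting: the most favorable population

We let an optimist choose the population, and even design the test with the truth in hand. The test only has to exclude explanations with fewer distinct sizes. *How many subpopulations is too many even then?*

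The answer depends on a feature of the model in [13] that general mixtures lack. At a split, a lineage enters each subpopulation with probability proportional to its size. Spreading the sizes apart separates the rates, but it also leaves the small subpopulations with few samples. We find the best compromise.

### 1.3 Modeling Assumptions

We observe $N$ independent copies of a time $T\in(0,\infty]$ with law $P$ given by
$$P(T>t)=p_0+\sum_{j=1}^k p_je^{-\lambda_jt},\qquad 0<\lambda_1<\dots<\lambda_k,\quad p_1,\dots,p_k>0 .$$
This is the one-epoch law of [13]. The atom $p_0\ge0$ at infinity accounts for pairs in different subpopulations. The density on $(0,\infty)$ is $f(t)=\sum_jc_je^{-\lambda_jt}$, where $c_j=p_j\lambda_j$. Let $\mathcal M_k$ be the set of such laws with at most $k$ components.

The *proportional law* with sizes $s_1\ge\dots\ge s_k>0$ and total size $S=\sum_js_j$ has
$$\lambda_j=1/s_j,\qquad p_j=(s_j/S)^2 .$$
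Here sizes may repeat.

**Definition 1.** If $P$ has $k$ components, $N^*(P)$ is the least $N$ for which some test accepts with probability at least $2/3$ under $P$ and at most $1/3$ under every $Q\in\mathcal M_{k-1}$.

If $P$ is proportional with $k$ distinct sizes, $N_{\rm prop}(P)$ is defined in the same way with fewer alternatives. Now $Q$ ranges over the proportional laws with the same total size, at most $k$ subpopulations, and fewer than $k$ distinct sizes.

Our lower bounds persist if all subpopulations merge at a fixed time into an ancestral population of fixed size, because the observation is then a randomized function of $T$. Our upper bounds use the unending epoch.

### 1.4 Our Results

- *(Main Result)* Every proportional law with $k\ge k_0$ distinct sizes has $N_{\rm prop}\ge ck^{-2}e^{\pi\sqrt{6k}}$. Explicit sizes attain this bound up to a power of $k$. (Section 2.1, with details in Appendix B.)
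- For every mixture $P$ we give an explicit quantity $I$ with $N^*(P)\ge1/(18I)$. When $f(0)/c_1$ is polynomial in $k$, one estimator matches this bound up to polynomial and logarithmic factors. (Section 2.2, with details in Appendix C.)
- With arbitrary weights and sizes within a factor $R$, polynomial sample complexity is possible if and only if $\ln R=\Omega(k/\ln k)$. We find the sharp constant in the trade-off when $R\to\infty$ and $\ln\ln R=o(\ln N)$. (Section 2.3, with details in Appendix D.)
- Equally spaced rates with equal weights need about $1154^k$ samples, up to powers of $k$. They are far from the easiest case. (Section 3.)

**Discussion of Results.** In the proportional model, no assumption on the sizes can make the problem polynomial. Favorable sizes do lower the exponent from order $k$ to order $\sqrt k$. With free weights, the barrier disappears only when the range of sizes is nearly exponential in $k$.

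### 1.5 Related works

Lower bounds for the history of a single population appear in [12]. Worst-case rates for finite mixtures were developed in [10, 11, 20]. Gassiat and Naulet [7] treat order estimation for separated Gaussian mixtures, using bounds that are sharp up to $e^{O(k)}$. Zhang [21] bounds the mass that finitely many noisy readings allow at a given decay rate.

Moment matching shows that every mixture in certain classes is close to one with $O(\ln N)$ components; see Polyanskiy and Wu [17] and Ma, Wu and Yang [14]. So hardness of every instance on a fixed range is expected. To our knowledge, the sharp constants, the matching bounds for individual exponential mixtures, and the results for proportional laws are new.

On the positive side, Qiao, Guruganesh, Rawat, Dubey and Zaheer [18] learn exponential mixtures efficiently when the logarithms of the rates are well separated. Singular-value analyses of Laplace inversion [4, 15] predict a resolution on the logarithmic scale that is consistent with Theorem 2.4. Those analyses concern a linear problem with additive noise.

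Our tools come from rational approximation. We use Zolotarev's bound [3] and Ganelius's inequality [6, 19]. Nodes whose logarithms are spaced like square roots go back to Newman [16], and counts of order $\ln^2(1/\varepsilon)$ are familiar in approximation by exponentials; see, for example, [22]. The products $\tilde b_j$ below are Carleson's interpolation constants [5]. Lemma C.1 uses the projection method of model reduction [1, 8], and is related to the rational approximation of Markov functions [9].

## 2 Theoretical Discussion

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c,C,k_0$ denote positive absolute constants, whose values may change from line to line.

### 2.1 A sharp lower bound for proportional laws

**Theorem 2.1.** *Let $k\ge k_0$.*

1. *For every proportional law $P$ with $k$ distinct sizes, there is a proportional law $Q$ with $k$ subpopulations and the same total size, in which two sizes coincide, such that*
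$$H^2(P,Q)\le Ck^2e^{-\pi\sqrt{6k}} .$$
*Hence $N_{\rm prop}(P)\ge ck^{-2}e^{\pi\sqrt{6k}}$.*

2. *The sizes*
$$s_j=\frac{2}{1+\exp\big(\pi\sqrt{2/3}\,(\sqrt k-\sqrt{k+1-j})\big)},\qquad 1\le j\le k,\tag{1}$$
*have $N_{\rm prop}\le k^Ce^{\pi\sqrt{6k}}$. Moreover, let $0<\eta\le1/k$ and $N/\ln N\ge k^C\eta^{-2}e^{\pi\sqrt{6k}}$. Then an estimator that is given only $k$ and $S$ recovers all these sizes within a factor $e^{\pm\eta}$, with probability at least $0.9$.*

**Remark 1.** The largest number of distinct sizes resolvable from $N$ samples is therefore
$$\frac{\ln^2N}{6\pi^2}+O(\ln N\,\ln\ln N).$$

The difficulty in the lower bound is that weights cannot be adjusted separately from rates. We move all the rates at once, as the solutions of an equation $G(\mu)=\varepsilon$, until two of them collide. The rational function $G$ is chosen so that the total size and the probability of coalescence stay fixed.

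### 2.2 A formula for each mixture

For $P$ with $k$ components, define
$$b_i=\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j-\lambda_1},\qquad I_i=\frac{c_i^2\,b_i^4}{c_1\lambda_i},\qquad I=\min_iI_i,\qquad\kappa=\frac{f(0)}{c_1}.$$
Also define
$$\tilde b_i=\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j},\qquad\tilde I=\min_ip_i^2\,\tilde b_i^4,\qquad\bar N=\min\Big\{\frac{\kappa k^4}{I},\frac{k^2}{\tilde I}\Big\}.$$

**Theorem 2.2.** *Let $P$ have $k\ge2$ components.*

1. *Some $Q\in\mathcal M_{k-1}$ has $H^2(P,Q)\le2I$. Hence $N^*(P)\ge1/(18I)$.*
2. *We have $N^*(P)\le Ck\bar N\ln(k\bar N)$. Moreover, let $0<\eta<1$ and $N/\ln N\ge Ck\bar N/\eta^2$. Then an estimator that is given only $k$ recovers all the rates within a factor $e^{\pm\eta}$, with probability at least $0.9$.*

**Remark 2.** The two bounds on $N^*$ differ by a factor of at most $C\kappa k^5\ln(k\bar N)$. Proportional laws have $\kappa\le k$, and every law has $\kappa\le\lambda_k/(p_1\lambda_1)$. We do not claim that the formula is tight when $\kappa$ is superpolynomial.

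If the truth is proportional but the alternatives need not be, the best-case exponent grows by a factor of $\sqrt2$.

**Corollary 2.3.** *The minimum of $N^*(P)$ over proportional laws with $k$ distinct sizes is $\exp(2\pi\sqrt{3k}+O(\ln k))$.*

### 2.3 Arbitrary weights and the range of sizes

Let $k^*(N,R)$ be the largest number of components of a law $P$ with $\lambda_k/\lambda_1\le R$ and $N^*(P)\le N$.

**Theorem 2.4.** *Let $R\ge2$.*

1. *For all $N$, we have $k^*(N,R)\le C\ln(2N)\ln R$.*
2. *For $k\ge2$, the law with $p_j=1/k^2$ and $\lambda_j=R^{(j-1)/(k-1)}$ has $N^*\le k^Ce^{2\pi^2k/\ln R}$.*
3. *If $N,R\to\infty$ with $\ln\ln R=o(\ln N)$, then*
$$k^*(N,R)=(1+o(1))\,\frac{\ln N\,\ln R}{2\pi^2}.$$

**Remark 3.** Parts 1 and 2 give the threshold $\ln R\asymp k/\ln k$ for polynomial sample complexity.

## 3 Indistinguishability in Simple Examples

**Example 1 (equal spacing).** Let $\lambda_j=j/k$ and $p_j=1/k^2$. This is how we read the simulation instance of [13], in agreement with their example for $k=2$. Then
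$$\frac1{b_i}=\frac{k}{2i-1}\binom{k+i-1}{i-1}\binom{k-1}{i-1},\qquad I_i=\frac{i\,b_i^4}{k^2},\qquad\kappa=\frac{k(k+1)}2 .$$
By Stirling's formula, $\max_i1/b_i$ equals $(3+2\sqrt2)^k$ up to powers of $k$. The exponential rate is maximized at $i\approx k/\sqrt2$. Theorem 2.2 gives
$$N^*=(1+\sqrt2)^{8k}\,e^{O(\ln k)},\qquad(1+\sqrt2)^8\approx1154 .$$
For comparison, the sample sizes reported for the convex program in [13] grow by factors of about $1090$, $1090$ and $340$, under a different criterion of success.

For $k=9$ we have $1/b_7=97020$, so $N^*>5\times10^{19}$. Geometric spacing on the same range $R=k$ needs only $e^{O(k/\ln k)}$ samples, by Theorem 2.4.

**Example 2 (any nine sizes).** Take any nine distinct sizes within a factor of $10$, with weights $p_j=1/81$. Inequality (3) below gives some $b_i\le18e^{-4\pi^2/\ln80}<2.3\times10^{-3}$. Since $I_i\le\frac{10}{81}b_i^4$, every such population has $N^*>10^{10}$.

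## Appendix A. Preliminaries

### A.1 Hellinger distance and sample size

Since $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt N\,H(P,Q)$, a test as in Definition 1 requires
$$N\ge\frac1{9H^2(P,Q)}\quad\text{for every alternative }Q.\tag{2}$$

For upper bounds we use the following result of Baraud and Birgé [2, Section 7]. Take a countable class of densities that is VC-subgraph with index at most $V$. Their $\rho$-estimator $\hat P$ takes values in the Hellinger closure of the class. For every $P$ in that closure and $N\ge3$, it satisfies $H^2(P,\hat P)\le CV\ln N/N$ with probability at least $0.9$.

**Lemma A.1.** *For every $\mathcal F\subseteq\mathcal M_k$ there is an estimator $\hat P\in\mathcal F$ such that, for all $P\in\mathcal F$ and $N\ge3$, we have $H^2(P,\hat P)\le Ck\ln N/N$ with probability at least $0.9$.*

*Proof.* Use Lebesgue measure plus an atom at infinity as the reference measure. The difference of two densities in $\mathcal M_k$ has at most $2k-1$ sign changes on $(0,\infty)$. If the subgraphs shatter $m$ points, then some such difference alternates in sign at $m$ times, of which at least $m-1$ are finite. Hence $m\le2k+1$.

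Apply the cited result to a countable dense subset of $\mathcal F$. Then move the estimate to a member of $\mathcal F$ within distance $N^{-1/2}$. ∎

Suppose that all alternatives lie in $\mathcal F$ at distance at least $\delta$ from $P\in\mathcal F$. The test that accepts when $H(P,\hat P)<\delta/2$ then succeeds once $N/\ln N\ge Ck/\delta^2$. So all our upper bounds reduce to statements about Hellinger distance.

### A.2 Blaschke products

A *Blaschke product of degree $m$* means here a function $B_*(x)=\prod_{l=1}^m\frac{x-y_l}{x+y_l}$ with all $y_l>0$. It has modulus one on the imaginary axis. We use two known bounds.

**Zolotarev's bound** [3, Section 3]. For $0<u<u'$ and every $m$, some $B_*$ of degree $m$ satisfies
$$\max_{[u,u']}|B_*|\le2\exp\Big(-\frac{\pi^2m}{2\ln(4u'/u)}\Big).$$

**Ganelius's inequality** ([6]; [19, Theorem 4.2] for all $\alpha>0$, after inverting the variable). For $\alpha>0$ and every $m$, some $B_*$ of degree $m$ satisfies
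$$|B_*(x)|\le C_\alpha x^\alpha e^{-\pi\sqrt{\alpha m}}\quad\text{for all }x\ge1/2 .$$

**Lemma A.2.** *Let $x_1,\dots,x_k>0$ be distinct, and put $B_i(x)=\prod_{j\ne i}\frac{x-x_j}{x+x_j}$. If $B_*$ has degree less than $k$, then $|B_i(x_i)|\le k|B_*(x_i)|$ for some $i$.*

*Proof.* Otherwise $L=\sum_iB_*(x_i)B_i/B_i(x_i)$ has modulus less than one on the imaginary axis and at infinity. By Rouché's theorem, $B_*-L$ then has fewer than $k$ zeros in the right half-plane. But it vanishes at every $x_i$. ∎

Combining this lemma with Zolotarev's bound gives the following. If $m$ distinct points $x_j$ lie in an interval $[u,2\rho u]$, then
$$\min_i|B_i(x_i)|\le2m\exp\Big(-\frac{\pi^2(m-1)}{2\ln(8\rho)}\Big).\tag{3}$$
This applies to $x_j=\lambda_j-a$ whenever the $\lambda_j$ lie in $[\lambda,\rho\lambda]$ and $0\le a\le\lambda/2$. Note that $b_i=|B_i(x_i)|$ for $x_j=\lambda_j-\lambda_1/2$.

Put $K(u)=\ln\coth(|u|/2)$. Then $|x-y|/(x+y)=e^{-K(\ln(x/y))}$ and $\int_{\mathbb R}K=\pi^2/2$.

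**Lemma A.3.** *Let $\alpha\in\{3/4,3/2\}$, $\beta=\pi/\sqrt\alpha$, $k\ge2$, and $x_j=\frac12\exp\big(\beta(\sqrt k-\sqrt{k+1-j})\big)$. If $|\ln(x/x_j)|\le\beta/(4\sqrt k)$, then*
$$|B_j(x)|\ge k^{-C}x^\alpha e^{-\pi\sqrt{\alpha k}} .$$

*Proof.* Put $v=\beta\sqrt k-\ln(2x)>0$ and $n=k+1-j$. Then
$$-\ln|B_j(x)|=\sum_{l\le k,\ l\ne n}K(v-\beta\sqrt l).$$
The points $\beta\sqrt l$ are at least $\beta/(2\sqrt k)$ apart, so the terms $l=n\pm1$ are $O(\ln k)$. The function $\tau\mapsto K(v-\beta\sqrt\tau)$ increases up to a point of $(n-1,n+1)$ and decreases afterwards. The remaining terms therefore sum to at most
$$\int_0^\infty K(v-\beta\sqrt\tau)\,d\tau=\frac2{\beta^2}\int_0^\infty K(v-w)\,w\,dw\le\frac{\pi^2v}{\beta^2}+C=\alpha v+C .$$
Finally, $e^{-\alpha v}=(2x)^\alpha e^{-\pi\sqrt{\alpha k}}$. ∎

## Appendix B. Proof of Theorem 2.1

Rescale time so that $s_1=\lambda_1=1$. Then $1\le S\le k$ and $f(t)\ge S^{-2}e^{-t}$. Put
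$$E=e^{-\pi\sqrt{3k/2}},\qquad x_j=\lambda_j-\tfrac12,\qquad B(\mu)=\prod_{j=1}^k\frac{\mu-\lambda_j}{\mu+\lambda_j-1}.$$
As a function of $x=\mu-\frac12$, $B$ is the Blaschke product with zeros $x_j$.

Let $Q$ be a proportional law with total size $S$, rates $\mu_1\le\dots\le\mu_{k'}$ and density $g$. Let $\Psi(\mu)$ be any nonzero constant multiple of $\prod_j(\mu_j-\mu)/\prod_j(\lambda_j-\mu)$. We have
$$\frac1{\lambda(\lambda-\mu)}=\frac1\mu\Big(\frac1{\lambda-\mu}-\frac1\lambda\Big),$$
and the two totals agree. Therefore
$$\int_0^\infty(f-g)(t)\,e^{\mu t}\,dt=\frac{\Psi'(\mu)}{S^2\mu\,\Psi(\mu)}\qquad\text{for }0<\operatorname{Re}\mu<\min(1,\mu_1).\tag{4}$$

### B.1 Making two sizes collide

**Lemma B.1.** *Suppose that $2\le i<k$, that $\lambda_{i+1}\le3\lambda_i$, and that $\delta:=\max_{[\lambda_i,\lambda_{i+1}]}|B|\le1/16$. Then there is a proportional law $Q$ with $k$ subpopulations and total size $S$, in which two sizes coincide, such that $H^2(P,Q)\le Ck^2\delta^2\lambda_i^{-3}$.*

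*Proof.* Define
$$G(\mu)=\frac{\prod_j(\mu-\lambda_j)}{\mu^2\prod_{j\ne i,i+1}(\mu+\lambda_j-1)}=B(\mu)\,\frac{(\mu+\lambda_i-1)(\mu+\lambda_{i+1}-1)}{\mu^2}.$$
On $[\lambda_i,\lambda_{i+1}]$ we have $|G|\le8\delta\le1/2$. On the line $\operatorname{Re}\mu=1/2$ we have $|\mu+\lambda_j-1|=|\mu-\lambda_j|\ge|\mu|$. On that line, therefore,
$$\frac1{|G|}\le\frac{|\mu|^2}{|\mu-\lambda_i|^2}\le1,\qquad\Big|\frac{G'}G\Big|\le\frac{2k}{|\mu|}.\tag{5}$$

*The collision.* For real $|\varepsilon|\le1/2$, the equation $G(\mu)=\varepsilon$ is a polynomial equation of degree $k$ with leading coefficient $1-\varepsilon$. By (5), no root lies on the line. By continuity from $\varepsilon=0$, all roots have real part greater than $1/2$.

Let $\varepsilon_0$ be the value of $G$ at a point where $|G|$ is largest on $[\lambda_i,\lambda_{i+1}]$. That point is interior, so it is a multiple root of $G=\varepsilon_0$. Move $\varepsilon$ from $0$ toward $\varepsilon_0$, and stop at the first value for which there is a multiple root. Until then the roots are simple and hence remain real. At the stopping value, the roots $\mu_1,\dots,\mu_k$ are real, they exceed $1/2$, two of them coincide, and $|\varepsilon|\le8\delta$. Let $Q$ be the proportional law with sizes $1/\mu_j$.

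*The conserved quantities.* We may take $\Psi=1-\varepsilon/G$. Since $i\ge2$ and $\lambda_1=1$, the function $1/G$ has a triple zero at the origin. Thus
$$\frac{\Psi'}\Psi=\sum_j\frac1{\lambda_j-\mu}-\sum_j\frac1{\mu_j-\mu}$$
has a double zero there. This says that $\sum1/\mu_j=\sum1/\lambda_j$ and $\sum1/\mu_j^2=\sum1/\lambda_j^2$. So $Q$ has total size $S$ and the same atom at infinity as $P$.

*The distance.* On the line $\operatorname{Re}\mu=1/2$ we have $|\Psi|\ge1/2$, and (5) gives
$$\Big|\frac{\Psi'}{\mu\Psi}\Big|\le\frac{4k|\varepsilon|}{|\mu-\lambda_i|^2}.$$
By (4) and Plancherel's theorem,
$$H^2(P,Q)\le\int\frac{(f-g)^2}f\le S^2\int(f-g)^2e^t\,dt\le Ck^2\varepsilon^2\lambda_i^{-3}.\qquad∎$$

### B.2 The lower bound

Set $\Lambda=c_0E^{-2/3}$, where $c_0\le1$ is a small absolute constant to be chosen.

*Case 1: $\lambda_{k-1}>\Lambda$.* Replace the two smallest sizes by their mean. Then $f-g$ is a sum of four terms $\pm S^{-2}se^{-t/s}$ with $s\le s_{k-1}$. Since $\int s^2e^{-2t/s}e^t\,dt\le s^3$, we get $\int(f-g)^2/f\le16s_{k-1}^3$.

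The atom at infinity is at least $2s_{k-1}/S^2$ and changes by at most $s_{k-1}^2/S^2$. It therefore contributes at most $s_{k-1}^3$. Hence $H^2\le17\Lambda^{-3}\le CE^2$.

*Case 2: $\lambda_{k-1}\le\Lambda$.* Put $m=k-\lceil8\sqrt k\rceil$, so that $\sqrt m\ge\sqrt k-9$. Ganelius's inequality gives a product $B_*$ of degree $m$ with
$$|B_*(x)|\le C_1x^{3/2}E\qquad\text{for }\tfrac12\le x\le\Lambda,$$
where $C_1$ is absolute. After perturbing its zeros $y_l$ and doubling $C_1$, we may assume that no $y_l$ equals an $x_j$.

In the variable $x$, the positive solutions of $B^2=B_*^2$ are roots of
$$\prod_j(x-x_j)^2\prod_l(x+y_l)^2-\prod_j(x+x_j)^2\prod_l(x-y_l)^2 .$$
This polynomial is nonzero and odd, and its degree is at most $2(k+m)$. So it has at most $k+m$ positive roots.

Consider the $k-3$ gaps $[x_i,x_{i+1}]$ with $2\le i\le k-2$. We discard two kinds.

- A gap on which $|B|>|B_*|$ somewhere contains two of these roots in its interior. There are at most $(k+m)/2\le k-4\sqrt k$ such gaps.
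- There are at most $\ln\Lambda\le3\sqrt k$ gaps with $\lambda_{i+1}>3\lambda_i$.

Since $k>9$, some gap remains. For this gap,
$$\delta\le C_1\lambda_{i+1}^{3/2}E\le C_1c_0^{3/2},\qquad\delta\le C\lambda_i^{3/2}E .$$
Choose $c_0$ so that $C_1c_0^{3/2}\le1/16$. Lemma B.1 then gives $H^2\le Ck^2E^2$.

Since $E^2=e^{-\pi\sqrt{6k}}$, the two cases and (2) prove part 1. ∎

### B.3 The matching upper bound

Let $P$ have the sizes (1). Its points $x_j$ are those of Lemma A.3 with $\alpha=3/2$. Thus $\lambda_k\le E^{-2/3}$ and
$$S\le2\sum_{d\ge0}e^{-\beta d/(2\sqrt k)}\le C\sqrt k .$$
Part 2 follows from the next lemma and Lemma A.1, applied to the proportional laws with total size $S$ and at most $k$ subpopulations. For the test, take $\eta=1/k$.

**Lemma B.2.** *There is an absolute constant $C_2$ with the following property. Let $k\ge k_0$ and $0<\eta\le1/k$. Let $Q$ be proportional, with total size $S$ and $k'\le k$ subpopulations, and suppose that $H(P,Q)\le h:=\eta k^{-C_2}E$. Then $Q$ has $k$ distinct sizes, and $|\ln(\mu_j/\lambda_j)|\le\eta$ for all $j$.*

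*Proof.* Put $a=\frac12\min(1,\mu_1)$.

*Step 1: $a$ is close to $1/2$.* Suppose that $\mu_1<1$. The event $\{\sqrt k<T<\infty\}$ has probability at most $e^{-\sqrt k}$ under $P$, and at least $k^{-2}e^{-\mu_1\sqrt k}$ under $Q$. The square roots of these probabilities differ by at most $h\le e^{-\sqrt k/2}$. In every case, therefore,
$$1-2a\le\frac{\ln(4k^2)}{\sqrt k}.\tag{6}$$

*Step 2: $\Psi$ is close to one on the line $\operatorname{Re}\mu=a$.* Since $f(0)=g(0)=1/S\le1$, both densities are at most $e^{-2at}$. Hence $\int(f-g)^2e^{2at}\le4h^2$. By (4) and Plancherel's theorem, $\Psi'/(\mu\Psi)$ has $L^2$ norm at most $CS^2h$ on the line.

Normalize $\Psi(a)=1$ and integrate along the line. Cauchy–Schwarz gives
$$|\log\Psi(\mu)|\le\gamma|\mu|^{3/2},\qquad\gamma:=Ckh .$$
So $|\Psi-1|\le2\gamma|\mu|^{3/2}$ for $\mu=a+\mathrm i\omega$ with $|\omega|\le\omega_0$, where $\omega_0$ is defined by $\gamma|a+\mathrm i\omega_0|^{3/2}=1$. For large $C_2$ we have $\omega_0\ge\sqrt k\,\lambda_k$.

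Now let $|\omega|\ge\omega_0$, and compare each factor of $\Psi$ with its value at $\omega_0$. Each $|\mu_j-\mu|$ grows by a factor of at most $|\omega|/\omega_0$. Each $|\lambda_j-\mu|$ grows by a factor of at least $(1+1/k)^{-1/2}|\omega|/\omega_0$. Since $k'\le k$, we get $|\Psi|\le e^{3/2}$. Therefore $|\Psi-1|\le6\gamma|\mu|^{3/2}$ on the whole line.

*Step 3: locating the zeros.* Let $B_a(\mu)=\prod_j(\mu-\lambda_j)/(\mu+\lambda_j-2a)$, which has modulus one on the line. The function $(\Psi-1)B_a\mu^{-3/2}$ is analytic for $\operatorname{Re}\mu\ge a$ and vanishes at infinity. By the maximum principle,
$$|\Psi(\mu)-1|\,|B_a(\mu)|\le6\gamma\mu^{3/2}\qquad\text{for real }\mu>a.\tag{7}$$

Take $\mu=\lambda_j^\pm:=\frac12+x_je^{\pm\eta}$. Lemma A.3 gives $|B(\mu)|\ge\eta k^{-C}\mu^{3/2}E$. Since $\mu+\lambda_l-1\ge\lambda_l/2$, inequality (6) and the bound on $S$ give
$$\frac{|B_a(\mu)|}{|B(\mu)|}\ge e^{-2(1-2a)S}\ge k^{-C}.$$
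The exponents here do not depend on $C_2$. For large $C_2$, inequality (7) therefore forces $\Psi(\lambda_j^\pm)>0$.

The $k$ intervals $(\lambda_j^-,\lambda_j^+)$ are disjoint, and the denominator of $\Psi$ changes sign across each. So the numerator has a zero in each. It has at most $k$ zeros, and these are the $\mu_j$. ∎

## Appendix C. Proof of Theorem 2.2

### C.1 Deleting a component

**Lemma C.1.** *For every $P$ with $k\ge1$ components and every $i$, some $Q\in\mathcal M_{k-1}$ satisfies*
$$H^2(P,Q)\le2\min\big\{I_i,\ p_ib_i^2\sqrt{\lambda_i/\lambda_1}\big\}.$$
*This remains true if $b_i$, $I_i$ and $\lambda_1$ are computed from any subset of the components that contains the $i$th.*

*Proof.* Put $a=\lambda_1/2$, $x_j=\lambda_j-a$, $X=\operatorname{diag}(x_j)$ and $u=(\sqrt{c_j})_j$. Then $f(t)e^{at}=u^\top e^{-tX}u$. Expand in partial fractions:
$$r(z):=\frac1{z+x_i}\prod_{j\ne i}\frac{z-x_j}{z+x_j}=\sum_j\frac{\rho_j}{z+x_j},\qquad|\rho_i|=\frac1{b_i}.$$
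Put $v_j=\rho_j/\sqrt{c_j}$, and let the columns of $W$ be an orthonormal basis of $v^\perp$. Define
$$g(t)=e^{-at}\,u^\top We^{-tW^\top XW}W^\top u .$$
Diagonalizing $W^\top XW$ shows that $g$ is a nonnegative combination of at most $k-1$ exponentials, with rates in $[\lambda_1,\lambda_k]$.

For $A=z+X$ with $\operatorname{Re}z\ge0$, we use the Schur complement identity
$$A^{-1}-W(W^\top AW)^{-1}W^\top=\frac{A^{-1}vv^\top A^{-1}}{v^\top A^{-1}v}.$$
It shows that the Laplace transform of $(f-g)e^{at}$ is
$$\frac{r(z)^2}{D(z)},\qquad D(z)=\sum_j\frac{v_j^2}{z+x_j}.$$
All terms of $D$ lie in one quadrant, so $|D(z)|\ge1/(c_ib_i^2|z+x_i|)$. On the imaginary axis, $|r(z)|=1/|z+x_i|$. By Plancherel's theorem,
$$\int(f-g)^2e^{\lambda_1t}\,dt\le\frac{c_i^2b_i^4}{2x_i}\le\frac{c_i^2b_i^4}{\lambda_i}.\tag{8}$$

The missing mass is $\int(f-g)=r(x_1)^2/D(x_1)\ge0$, because $a=x_1$. It is zero if $i\ne1$, and at most $c_1b_1^4/\lambda_1=I_1$ if $i=1$. Add it to the atom at infinity to obtain $Q$. The atom contributes at most the missing mass to $H^2$.

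Since $f\ge c_1e^{-\lambda_1t}$, inequality (8) gives $\int(f-g)^2/f\le I_i$. This proves the first bound. By (8) and Cauchy–Schwarz, $\int|f-g|\le p_ib_i^2\sqrt{\lambda_i/\lambda_1}$. Since $H^2\le2\int|f-g|$, this proves the second.

For a subset, leave the other components unchanged. Adding a common measure does not increase the Hellinger distance. ∎

Together with (2), this proves part 1.

### C.2 Stability of the rates

Part 2 follows from Lemma A.1 with $\mathcal F=\mathcal M_k$ and the next lemma.

**Lemma C.2.** *Let $0<\eta<1$. If $Q\in\mathcal M_k$ and $H^2(P,Q)\le c\eta^2/\bar N$, then $Q$ has $k$ components, and its ordered rates satisfy $|\ln(\mu_j/\lambda_j)|\le\eta$.*

*Proof.* Write $H=H(P,Q)$. Let $a$ be either $0$ or $(1-1/k)\lambda_1/2$. Let $\mathcal R$ be the $k$-dimensional real space spanned by the functions $\lambda\mapsto1/(\lambda+\lambda_j-2a)$. If $Q$ has density $\sum_ld_le^{-\mu_lt}$, define quadratic forms on $\mathcal R$ by
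$$\Gamma_Q^\theta(r)=\sum_ld_l\,\mu_l^\theta\,r(\mu_l)^2,\qquad\theta\in\{0,\tfrac12\}.$$

It suffices to show, for one choice of $a$ and both values of $\theta$, that
$$|\Gamma_Q^\theta-\Gamma_P^\theta|\le\tfrac\eta8\,\Gamma_P^\theta\quad\text{on }\mathcal R.\tag{9}$$
Indeed, a nonzero $r\in\mathcal R$ has at most $k-1$ zeros, so $\Gamma_P^0$ is positive definite. By (9), so is $\Gamma_Q^0$, and $Q$ has $k$ components. The generalized eigenvalues of the pair $(\Gamma_Q^{1/2},\Gamma_Q^0)$ are the $\sqrt{\mu_j}$, and likewise for $P$. The Courant–Fischer theorem then gives the bound on the rates.

Fix $r$ and $\theta$, and write $\Gamma=\Gamma_P^\theta(r)$. The function $F(\lambda)=\lambda^\theta r(\lambda)^2$ is analytic in the right half-plane, continuous up to its boundary, and $O(|\lambda|^{-3/2})$. So it is the Laplace transform of a real function $\varphi$ with
$$\|\varphi\|_\infty\le\frac1{2\pi}\int|F(\mathrm i\omega)|\,d\omega .$$
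Setting $\varphi(\infty)=0$, we have $\Gamma_Q^\theta(r)=\mathbb E_Q\varphi$.

Define
$$B_a(\lambda)=\prod_j\frac{\lambda-\lambda_j}{\lambda+\lambda_j-2a},\qquad b_j(a)=\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l-2a},\qquad w_j=\frac{r(\lambda_j)^2}{b_j(a)^2}.$$
Then $|B_a'(\lambda_j)|=b_j(a)/(2(\lambda_j-a))$. Expanding $r/B_a$ in partial fractions and applying Cauchy–Schwarz gives
$$|r(\lambda)|^2\le4k\,|B_a(\lambda)|^2\sum_j\frac{w_j\lambda_j^2}{|\lambda-\lambda_j|^2},\qquad\Gamma=\sum_jc_j\,b_j(a)^2\lambda_j^\theta w_j .\tag{10}$$

*The choice $a=0$.* Here $|B_a|=1$ on the imaginary axis and $b_j(a)=\tilde b_j$. By (10),
$$\|\varphi\|_\infty\le Ck\sum_jw_j\lambda_j^{1+\theta}\le Ck\,\Gamma/\sqrt{\tilde I}.$$
Since $|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le2H\|\varphi\|_\infty$, inequality (9) holds when $H^2\le c\eta^2\tilde I/k^2$.

*The choice $a=(1-1/k)\lambda_1/2$.* Here $b_j(a)\ge(1+1/k)^{-k}b_j\ge b_j/e$. We bound the second moment of $\varphi$ and then its supremum.

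On the line $\operatorname{Re}\lambda=a$ we have $|B_a|=1$. Plancherel's theorem and (10) give
$$\|\varphi e^{-at}\|_2\le Ck\sum_jw_j\lambda_j^{\theta+1/2}.$$
Now $f(t)\le\kappa c_1e^{-2at}$ and $\sqrt{c_1\lambda_j}=c_jb_j^2/\sqrt{I_j}$. Therefore
$$(\mathbb E_P\varphi^2)^{1/2}\le Ck\sqrt{\kappa/I}\;\Gamma.\tag{11}$$

On the imaginary axis, direct calculation gives
$$1\le|B_a(\mathrm i\omega)|\le|B_a(0)|\le\frac k{b_1},\qquad1-|B_a(\mathrm i\omega)|^{-2}\le\sum_j\frac{2\lambda_1\lambda_j}{\lambda_j^2+\omega^2}.$$
Hence $\int(|B_a(\mathrm i\omega)|^2-1)\,d\omega\le2\pi k^3\lambda_1/b_1^2$. In (10), write $|B_a|^2=1+(|B_a|^2-1)$. For the second term, use $|\omega|^\theta\lambda_j^2/(\lambda_j^2+\omega^2)\le\lambda_j^\theta$. This yields
$$\|\varphi\|_\infty\le Ck\sum_jw_j\lambda_j^\theta\Big(\lambda_j+\frac{k^3\lambda_1}{b_1^2}\Big).$$
Since $c_j\le\kappa c_1$ and $b_j\le1$, we have
$$\lambda_j=\frac{c_j^2b_j^4}{c_1I_j}\le\frac{\kappa c_jb_j^2}{I},\qquad\frac{\lambda_1}{b_1^2}\le\frac{\sqrt{\lambda_1\lambda_j}}{b_1^2}=\frac{c_jb_j^2}{\sqrt{I_1I_j}}\le\frac{c_jb_j^2}I .$$
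It follows that
$$\|\varphi\|_\infty\le C\kappa k^4\,\Gamma/I.\tag{12}$$

Finally, $dP-dQ=2\sqrt{dP}\,(\sqrt{dP}-\sqrt{dQ})-(\sqrt{dP}-\sqrt{dQ})^2$. Thus
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le2H(\mathbb E_P\varphi^2)^{1/2}+H^2\|\varphi\|_\infty .$$
By (11) and (12), inequality (9) holds when $H^2\le c\eta^2I/(\kappa k^4)$. ∎

### C.3 Proof of Corollary 2.3

Normalize $s_1=1$ and put $x_j=\lambda_j-\frac12$. Then $1\le S=\kappa\le k$ and $I_i=S^{-2}(\lambda_i^{-3/4}b_i)^4$.

For any sizes, Lemma A.2 and Ganelius's inequality with $\alpha=3/4$ and $m=k-1$ give $I\le Ck^4e^{-2\pi\sqrt{3k}}$. For the points of Lemma A.3 with $\alpha=3/4$, we get $I\ge k^{-C}e^{-2\pi\sqrt{3k}}$. Now apply Theorem 2.2. ∎

## Appendix D. Proof of Theorem 2.4

Write $L=\ln(2N)$ and $U=\ln R$.

**Part 2.** The logarithms of the rates have spacing $d=U/(k-1)$. Since $K$ decreases on $(0,\infty)$,
$$-\ln\tilde b_j\le2\sum_{l\ge1}K(ld)\le\frac{\pi^2}{2d}.$$
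So $\bar N\le k^6e^{2\pi^2k/U}$, and Theorem 2.2 applies.

**Part 1.** Suppose that $\lambda_k/\lambda_1\le R$ and $N^*(P)\le N$. By (2), every $Q\in\mathcal M_{k-1}$ has $H^2(P,Q)\ge1/(9N)$.

Cover the logarithms of the rates by $\lfloor U/w\rfloor+1$ consecutive half-open windows of length $w$, starting at $\ln\lambda_1$. Here $1\le w\le\max(1,L)$. Suppose that a window contains $m\ge1$ components. Apply the second bound of Lemma C.1 to these components, together with (3):
$$\frac1{9N}\le8m^2e^{w/2}\exp\Big(-\frac{\pi^2(m-1)}{w+\ln8}\Big).$$
Therefore every window satisfies
$$m\le CwL.\tag{13}$$
Taking $w=1$ proves part 1.

**Part 3.** Fix $\varepsilon>0$ and take $k=\lfloor(1-\varepsilon)LU/(2\pi^2)\rfloor$. By hypothesis $\ln k=o(L)$, so part 2 gives $k^*\ge k$ eventually.

For the reverse inequality, keep the setting of part 1 and put
$$M=\min(L,U),\qquad w=M^{1/3},\qquad A=L/M^{1/3}.$$
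Call a window *good* if it is not the first, and every coefficient $c_j$ in it is at most $e^A$ times the largest coefficient in the earlier windows.

*There are few bad windows.* Lemma C.1, applied to the first component alone, gives $p_1\ge1/(18N)$. So the running maximum of $\ln c_j$ starts above $\ln\lambda_1-L-3$. It never exceeds $\ln\lambda_1+U$, and it rises by more than $A$ in each bad window other than the first. There are thus at most $1+(L+U+3)/A$ bad windows. By (13), they contain $O(LU/M^{1/3})=o(LU)$ components in total.

*A good window holds few components.* Suppose that a good window contains $m\ge1$ components. Let $j_0$ be the earlier component with the largest coefficient. Apply the first bound of Lemma C.1 to the subset consisting of $j_0$ and the window. For $i$ in the window,
$$I_i=p_i\,\frac{c_i}{c_{j_0}}\,b_i^4\le e^Ab_i^4 .$$
The factor that $j_0$ contributes to $b_i$ is at most one. So (3), applied to the window with $a=\lambda_{j_0}/2$, gives
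$$\frac1{9N}\le32m^4e^A\exp\Big(-\frac{2\pi^2(m-1)}{w+\ln8}\Big).$$
We have $A=o(L)$ and $w\to\infty$, and (13) gives $\ln m=O(\ln L)$. Hence $m\le(1+o(1))wL/(2\pi^2)$, uniformly over good windows.

There are $(1+o(1))U/w$ windows in all. Summing gives $k\le(1+o(1))LU/(2\pi^2)$. ∎
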